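# Posterior contraction rates in non-dominated Bayesian nonparametric models via the score of the prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior contraction rates (PCRs) are usually derived from the Bayes formula and a Kullback–Leibler condition on the prior. These tools are lost in non-dominated models, such as those given by priors on discrete or singular distributions. We develop an approach, for compact sample spaces, that assumes neither domination nor continuity of the posterior. It rests on the *score* of the prior, its logarithmic derivative along exponential tilts. Let $R_n$ be the Kullback–Leibler divergence of the true law of the sample from its marginal law. Schwartz's condition forces $R_n=o(n)$. We prove that, if the prior has sub-Gaussian scores in a dense set of directions, then $R_n=o(n^2)$ suffices for consistency, whereas $R_n=O(n^2)$ does not. A quantitative version gives $p$-Wasserstein PCRs and a criterion for the Bernstein–von Mises theorem.

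In dimension $d$ we obtain the worst-case rate of the empirical measure, which is minimax for $d\ne2p$, in two settings. The first is that of normalized weighted Gamma priors, whenever the true law of the sample is absolutely continuous with respect to the marginal law. The second is that of normalized subcritical Gaussian multiplicative chaos on the torus, at every distribution of finite entropy. For the latter prior we also prove a Bernstein–von Mises theorem when the density is in addition bounded away from zero, and the same rate, up to a logarithm, at singular distributions of positive correlation dimension.

## 1 Introduction

A posterior distribution is consistent if it concentrates around the distribution $P_0$ of the data, and a PCR measures how fast it does so. The general theory of Schwartz (1965) and Ghosal et al. (2000) starts from the Bayes formula, and asks that the prior charge Kullback–Leibler neighborhoods of $P_0$. As stressed by Barron (1999), this makes the *redundancy* $R_n=\mathrm{KL}(P_0^n\|\mu_n)$ of order $o(n)$, where $\mu_n$ is the marginal law of the sample. Conditions of this kind make sense without domination; see also the remote contiguity of Kleijn (2021). However, $R_n=o(n)$ fails for the basic non-dominated priors. At a non-atomic $P_0$, the absence of ties alone forces a redundancy of order at least $n\log n$ under a Dirichlet process prior, and at least $n$ under a Pitman–Yor process prior. The first prior is consistent and the second is generally not (James, 2008).

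Non-dominated priors have therefore been studied through special structure. This is either tail-freeness (Freedman, 1963; Fabius, 1964) or an explicit description of the posterior (James, 2008; De Blasi et al., 2013; Zhang and Hu, 2022). Camerlenghi et al. (2022) posed the problem of a general theory of PCRs for such priors, and proposed one in the Wasserstein distance. They assume that the posterior is a Lipschitz function of the empirical measure, and check this from explicit predictive formulas. For the Dirichlet process in dimension $d$ their $1$-Wasserstein rate is $n^{-1/(2d+2)}$, whereas conjugacy gives $n^{-1/d}$ for $d\ge3$ (Menicucci et al., 2026; see also Passeggeri et al., 2026). The related approach of Dolera et al. (2024) concerns dominated models.

In this paper we identify a property of the prior that replaces domination. Every model is dominated along each exponential family $t\mapsto e^{tg}P/\int e^{tg}dP$. If the prior is differentiable along these families, then the bias of the posterior is $1/n$ times a conditional expectation of its logarithmic derivative, which we call the score. For a sub-Gaussian score, the classical error term $\sqrt{R_n/n}$ becomes $\sqrt{R_n}/n$. This has three consequences.

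1. Consistency holds up to $R_n=o(n^2)$, and this threshold is sharp.
2. At $R_n=O(n)$, where the classical bound is void, minimax rates follow from a growth condition on the scores.
3. For bounded scores, the size of $R_n$ is irrelevant.

Our main application is to the normalized Gaussian multiplicative chaos of Kahane (1985). This is the logistic Gaussian prior of regularity zero. It lives on singular non-atomic measures, and neither tail-freeness nor conjugacy is available. To our knowledge, not even its consistency at a fixed distribution was known.

Several ingredients have precedents. Integration by parts in exponential families goes back at least to Diaconis and Ylvisaker (1979). Shifts of the prior are central to semiparametric Bernstein–von Mises theorems in dominated models (Castillo and Rousseau, 2015). The martingale formed by the gap between the predictive and the empirical measure appears in Berti et al. (2009), who study it under the marginal law of the data. Fortini and Petrone (2020) derive posterior normality from predictive martingales. Here we identify the limit of the gap as the score of the prior, and use it to control the posterior at a fixed $P_0$.

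Section 2 introduces Wasserstein PCRs and scores. Section 3 contains the main theorem, its proof and some refinements. Section 4 is devoted to examples, and Section 5 to a discussion. The remaining proofs are in the Appendix.

## 2 Wasserstein PCRs and scores in Bayesian nonparametrics

Let $\mathbb X$ be a compact metric space, and write $Pg=\int g\,dP$. On a probability space with measure $\mathsf P$ and expectation $\mathsf E$, let $\tilde P$ be a random probability measure on $\mathbb X$, possibly constructed from latent variables. Its law is the prior. Given $\tilde P$ and the latent variables, $X_1,X_2,\dots$ are i.i.d. from $\tilde P$. We denote by $\mu_n$ the law of $X^{(n)}=(X_1,\dots,X_n)$, and by $\pi_n(\cdot\mid x)$ the posterior given $X^{(n)}=x$. With $\mathscr F_k=\sigma(X^{(k)})$, the empirical and the predictive distributions are
$$e_k=\frac1k\sum_{i\le k}\delta_{X_i},\qquad \alpha_k=\mathsf E[\tilde P\mid\mathscr F_k].$$
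Constants $C$ do not depend on $n$ or on the resolution level $l$, and may change from line to line.

### 2.1 Wasserstein PCRs

For $p\ge1$, let $\mathcal W_p$ be the $p$-Wasserstein distance, and set
$$\epsilon_{n,p}=\Big(\iint \mathcal W_p^p(P,P_0)\,\pi_n(dP\mid x)\,P_0^n(dx)\Big)^{1/p}.$$
By Markov's inequality $\epsilon_{n,p}$ is a PCR at $P_0$. By Jensen's inequality it bounds the Wasserstein PCR of Camerlenghi et al. (2022). Except in Theorem 4.1 iii), we assume that
$$P_0^n\ll\mu_n\quad\text{for all }n,\tag{1}$$
so that $\epsilon_{n,p}$ does not depend on the version of the posterior. This is a condition on the marginal law, and does not imply that the model is dominated.

Let $\mathsf Q_n$ be the probability with density $(dP_0^n/d\mu_n)(X^{(n)})$ with respect to $\mathsf P$. We use the same symbol for its expectation. Under $\mathsf Q_n$, the sample $X^{(n)}$ has law $P_0^n$ and $\tilde P$ is a draw from the posterior. Conditional laws given $\mathscr F_n$ are the same as under $\mathsf P$. Since $\mathrm{KL}(\mathsf Q_n\|\mathsf P)=R_n$, the entropy inequality reads
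$$\mathsf Q_n[Y]\le R_n+\log\mathsf E e^Y,\qquad Y\ge0.\tag{2}$$

We call $Y$ *$\sigma$-sub-Gaussian* if $\mathsf Ee^{tY}\le e^{t^2\sigma^2/2}$ for all real $t$. Suppose that all the signed sums $\sum_{j\le N}\pm Y_j$ are $\sigma$-sub-Gaussian. Then $\mathsf E\exp(t\sum_j|Y_j|)\le2^Ne^{t^2\sigma^2/2}$, and optimizing (2) over $t>0$ gives
$$\mathsf Q_n\sum_{j\le N}|Y_j|\le\sigma\sqrt{2(R_n+N)}.\tag{3}$$
For instance, Hoeffding's inequality and (3) give, for every prior,
$$\mathsf Q_n|\tilde Pg-e_ng|\le\|g\|_\infty\sqrt{2(R_n+1)/n}.\tag{4}$$
This is the classical implication from $R_n=o(n)$ to weak consistency.

A *multiresolution* is a sequence of partitions of unity $\{\varphi_{l,j}\}_{j\le N_l}$, $l\ge0$, made of nonnegative Borel functions, such that:

- $N_0=1$;
- each set $\{\varphi_{l,j}>0\}$ has diameter at most $\delta_l$;
- $\varphi_{l,j}=\sum_ia^l_{ji}\varphi_{l+1,i}$, with $a_{ji}^l\ge0$ and $\sum_ja^l_{ji}=1$.

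For a signed measure $\nu$, put $\|\nu\|_l=\sum_j|\nu\varphi_{l,j}|$. Lemma A.1 shows that, for all $L\ge0$,
$$\mathcal W_p^p(P,P')\le\delta_L^p+\frac12\sum_{l=1}^L\delta_{l-1}^p\|P-P'\|_l.\tag{5}$$
The multiresolution has *dimension $d$* if $\delta_l\le C2^{-l}$ and $N_l\le C2^{ld}$. On compact subsets of $\mathbb R^d$ and on the torus $\mathbb T^d$, both indicators of dyadic cubes and tensor products of dyadic B-splines provide examples.

### 2.2 The score of the prior

For a bounded Borel function $g$, let $T_gP=e^gP/P(e^g)$.

**Definition 2.1.** An integrable function $S_g$ of $\tilde P$ and the latent variables is a *score in the direction $g$* if
$$\frac d{dt}\,\mathsf E[F(T_{tg}\tilde P)]\Big|_{t=0}=-\mathsf E[F(\tilde P)S_g]\tag{6}$$
for all $F(P)=\int f\,dP^k$, with $k\ge1$ and $f$ bounded and Borel on $\mathbb X^k$.

Linear combinations of scores are scores in the corresponding directions. The definition involves only the prior. In all our examples, $S_g$ is read off from a known change of variables formula.

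## 3 Main results

**Theorem 3.1.** *Assume (1).*

*i) If $g$ has a $\sigma$-sub-Gaussian score, then*
$$\mathsf Q_n|\tilde Pg-P_0g|\le\frac{2\|g\|_\infty}{\sqrt n}+\frac{\sigma\sqrt{2(R_n+1)}}n.\tag{7}$$
*If the continuous functions having a sub-Gaussian score are dense in $C(\mathbb X)$, and $R_n=o(n^2)$, then the posterior is weakly consistent at $P_0$.*

*ii) Let each function $\varphi_{l,j}$ of a multiresolution have a score $S_{l,j}$, and let all the signed sums $\sum_j\pm S_{l,j}$ be $\sigma_l$-sub-Gaussian. Then, for all $p\ge1$ and $L\ge0$,*
$$\epsilon_{n,p}^p\le\delta_L^p+\sum_{l=1}^L\delta_{l-1}^p\Big\{\sqrt{\frac{N_l}n}+\frac{\sigma_l\sqrt{R_n+N_l}}n\Big\}.\tag{8}$$

*iii) If $\sum_j|S_{l,j}|\le b_l$ almost surely, then (8) holds with $b_l$ in place of $\sigma_l\sqrt{R_n+N_l}$, even when $R_n=\infty$.*

Without its last term, (8) is the standard bound for the empirical measure. The last term is the whole price of using the prior.

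### 3.1 Proof of Theorem 3.1

Put $D_k(g)=k(\alpha_kg-e_kg)$. For $F$ as in Definition 2.1,
$$\frac d{dt}F(T_{tg}P)\Big|_{t=0}=\int f(x)\sum_{i\le k}\{g(x_i)-Pg\}\,P^k(dx),$$
and the derivative is bounded uniformly in $t$ and $P$. Hence the left-hand side of (6) equals
$$\mathsf E[f(X^{(k)})\,k(e_kg-\tilde Pg)]=-\mathsf E[f(X^{(k)})D_k(g)].$$
The right-hand side of (6) equals $-\mathsf E[f(X^{(k)})S_g]$. Thus (6) is equivalent to
$$D_k(g)=\mathsf E[S_g\mid\mathscr F_k]\quad\text{for all }k.\tag{9}$$

Next, we express $\tilde P$ through the observations that follow the sample. We have
$$e_{k+1}g-e_kg=\frac{g(X_{k+1})-\alpha_kg}{k+1}+\frac{D_k(g)}{k(k+1)},$$
and $e_kg\to\tilde Pg$ almost surely. Summing over $k\ge n$ gives
$$\tilde Pg-e_ng=U_n(g)+V_n(g),\tag{10}$$
where
$$U_n(g)=\sum_{k\ge n}\frac{g(X_{k+1})-\alpha_kg}{k+1},\qquad V_n(g)=\sum_{k\ge n}\frac{D_k(g)}{k(k+1)}.$$
The terms of $U_n(g)$ are martingale differences, and $\sum_{k\ge n}(k+1)^{-2}\le1/n$. The weights in $V_n(g)$ add up to $1/n$. Therefore, using (9), both series converge almost surely, and
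$$\mathsf E[U_n(g)^2\mid\mathscr F_n]\le\frac{\alpha_n(g^2)}n,\qquad \mathsf E[|V_n(g)|\mid\mathscr F_n]\le\frac{\mathsf E[|S_g|\mid\mathscr F_n]}n.\tag{11}$$
These bounds hold for almost every sample, so they remain valid under $\mathsf Q_n$. This is the source of the gain over (4): the change of measure costs nothing on the fluctuation $U_n$, and the entropy inequality is needed only for the score.

For i), combine (10) and (11) with (3), taking $N=1$, and with $\mathsf Q_n|e_ng-P_0g|\le\|g\|_\infty/\sqrt n$. This gives (7). If $R_n=o(n^2)$, then $\mathsf Q_n|\tilde Pg-P_0g|\to0$ on a dense subset of $C(\mathbb X)$. The convergence extends to all of $C(\mathbb X)$, which is weak consistency.

For ii) and iii), note that $\sum_j\varphi_{l,j}^2\le1$. By (10), (11) and the Cauchy–Schwarz inequality,
$$\mathsf E\big[\|\tilde P-e_n\|_l\mid\mathscr F_n\big]\le\sqrt{\frac{N_l}n}+\frac1n\,\mathsf E\Big[\sum_j|S_{l,j}|\Bigm|\mathscr F_n\Big].\tag{12}$$
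In the same way, $\mathsf Q_n\|e_n-P_0\|_l\le\sqrt{N_l/n}$. Finally, $\mathsf Q_n\sum_j|S_{l,j}|$ is at most $\sigma_l\sqrt{2(R_n+N_l)}$ in case ii), by (3), and at most $b_l$ in case iii). Inserting these bounds in (5) completes the proof. $\square$

### 3.2 Some refinements of Theorem 3.1

The results of this subsection are proved in Appendix B. Set
$$\rho_{p,d}(n)=\begin{cases}n^{-1/(2p)},&d<2p,\\ n^{-1/(2p)}\{\log(1+n)\}^{1/p},&d=2p,\\ n^{-1/d},&d>2p.\end{cases}$$
This is the worst-case bound for the empirical measure (Fournier and Guillin, 2015). For $d\ne2p$ it is the minimax rate on a $d$-dimensional cube or torus, already over densities bounded by a large enough constant (Niles-Weed and Berthet, 2022).

**Corollary 3.1.** *In the setting of Theorem 3.1, let the multiresolution have dimension $d$. Assume either that $\sigma_l^2\le C2^{ld}$ and $R_n\le Cn$, or that $b_l\le C2^{ld}$. Then $\epsilon_{n,p}=O(\rho_{p,d}(n))$ for every $p\ge1$.*

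The threshold $n^2$ cannot be improved.

**Proposition 3.1.** *There is a prior on the distributions on $[0,1]$ such that every Lipschitz function has a Gaussian score, and such that, at the uniform distribution, $R_n=O(n^2)$ and the posterior is inconsistent.*

The assumption on the score has an equivalent predictive form. It is also necessary if the bias is to satisfy a bound of order $\sqrt{\mathrm{KL}}/n$ under every law of the data.

**Proposition 3.2.** *For a bounded Borel function $g$ and $\sigma>0$, the following are equivalent:*

*a) $g$ has a $\sigma$-sub-Gaussian score;*

*b) $n(\alpha_ng-e_ng)$ is $\sigma$-sub-Gaussian for every $n$;*

*c) $|\int(\alpha_ng-e_ng)\,dQ|\le\sigma\sqrt{2\,\mathrm{KL}(Q\|\mu_n)}/n$ for every $n$ and every probability $Q\ll\mu_n$.*

Finally, (10) determines the limiting shape of the posterior. We say that the *Bernstein–von Mises theorem holds over a class $\mathcal G$* if the posterior law of $\sqrt n(\tilde P-e_n)$ in $\ell^\infty(\mathcal G)$ converges to the law of the $P_0$-Brownian bridge, in the bounded Lipschitz distance and in $P_0^n$-probability. Let
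$$\mathcal G_s=\Big\{\sum_{l,j}c_{l,j}\varphi_{l,j}:|c_{l,j}|\le2^{-ls}\Big\}.$$

**Proposition 3.3.** *Assume (1) and weak consistency at $P_0$. If $g$ is continuous and has a score with*
$$\mathsf Q_n|S_g|=o(\sqrt n),\tag{13}$$
*then the Bernstein–von Mises theorem holds over $\{g\}$. If the assumptions of Corollary 3.1 hold, and every $\varphi_{l,j}$ is continuous and satisfies (13), then it holds over $\mathcal G_s$ for all $s>d/2$.*

Condition (13) is automatic for bounded scores. By (3), it also holds for sub-Gaussian scores when $R_n=o(n)$.

## 4 Examples

### 4.1 Normalized weighted Gamma priors

Let $\mathbb Y$ be a Polish space. Let $\beta$ be a measure on $\mathbb X\times\mathbb Y$ of fixed total mass $a\in(0,\infty)$, and let $w$ be a positive measurable function on $\mathbb X\times\mathbb Y$. The pair $(\beta,w)$ may be random, with an arbitrary law. Given $(\beta,w)$, let $G$ be a Gamma process with shape measure $\beta$. Assume that $\int w\,dG<\infty$ almost surely, and set
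$$\tilde P(A)=\int_{A\times\mathbb Y}w\,dG\Big/\int w\,dG.$$
This class contains the Dirichlet and the normalized extended Gamma processes, which are the two examples of Camerlenghi et al. (2022). It also contains the normalized sums of extended Gamma processes, whose consistency is proved in Zhang and Hu (2022), and Gamma processes with log-Gaussian weights (Paisley et al., 2012).

Regard $g$ as a function on $\mathbb X\times\mathbb Y$. Given $(\beta,w)$, the law of $e^{tg}G$ has density
$$\exp\{-t\beta g-G(e^{-tg}-1)\}$$
with respect to that of $G$ (Tsilevich et al., 2001). Differentiating at $t=0$ shows that $\beta g-Gg$ is a score. The total mass of $G$ has mean $a$ and is independent of $(\bar G,\beta,w)$, where $\bar G$ is the normalization of $G$. Since $\tilde P$ depends only on $(\bar G,w)$, another score is
$$S_g=\beta g-a\,\bar Gg.$$

Thus $b_l=2a$ for every multiresolution. If $\mathbb X$ has a multiresolution of dimension $d$, then $\epsilon_{n,p}=O(\rho_{p,d}(n))$, uniformly over all $P_0$ satisfying (1) and over all laws of $(\beta,w)$. If the $\varphi_{l,j}$ are continuous, the Bernstein–von Mises theorem holds at each such $P_0$ over $\mathcal G_s$, $s>d/2$. No regularity of $w$ is needed.

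### 4.2 Gaussian tilts and the Pitman–Yor process prior

Let $\tilde P'$ have an arbitrary prior, with marginals $\mu_n'$ and redundancy $R'_n$. Let $W$ be an independent centered Gaussian process with continuous paths, whose Cameron–Martin space $\mathbb H$ is dense in $C(\mathbb X)$. Put $\tilde P=T_W\tilde P'$.

Tilting by $g\in\mathbb H$ shifts $W$ by $g$. By the Cameron–Martin theorem, $g$ has a Gaussian score of variance $\|g\|_{\mathbb H}^2$. Moreover,
$$\mu_n\ge\mathsf P(\|W\|_\infty\le1)\,e^{-2n}\mu_n',$$
so that $R_n\le R_n'+2n+C$. The tilted prior is therefore consistent wherever $R_n'=o(n^2)$.

For a Pitman–Yor process with discount $\varsigma\in(0,1)$, nonnegative strength and base measure $H$, the predictive rule gives $\mu_n'\ge\varsigma^{n-1}H^n$. Hence the tilted prior is consistent whenever $\mathrm{KL}(P_0\|H)<\infty$. At such $P_0$, (7) gives the rate $n^{-1/2}$ for $\tilde Pg$, for every $g\in\mathbb H$.

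### 4.3 The normalized Gaussian multiplicative chaos prior

Let $\mathbb X=\mathbb T^d$, with Lebesgue measure $\lambda$. Let $\phi$ be the stationary centered Gaussian field whose Fourier coefficients satisfy
$$\hat\phi(0)=0,\qquad\mathsf E|\hat\phi(z)|^2=c_d|z|^{-d}\quad(z\in\mathbb Z^d\setminus\{0\}),$$
where $1/c_d$ is the area of the unit sphere of $\mathbb R^d$. Its covariance is $\Gamma(x-y)=-\log|x-y|+O(1)$. For $d=2$ it is the Gaussian free field.

For $0<\gamma<\sqrt{2d}$, let $M=e^{\gamma\phi-\gamma^2\mathsf E\phi^2/2}\lambda$ be the associated multiplicative chaos, and put $\tilde P=M/M(\mathbb T^d)$. Almost surely, $\tilde P$ is non-atomic and singular with respect to $\lambda$. Since $\mu_1=\lambda$, the model is non-dominated.

For a sample $x$ with distinct coordinates, put $M_x=\exp\{\gamma^2\sum_i\Gamma(\cdot-x_i)\}M$. A version of the posterior is
$$\pi_n(B\mid x)=\frac{\mathsf E\big[\mathbf 1_B\big(M_x/M_x(\mathbb T^d)\big)\,M_x(\mathbb T^d)^{-n}\big]}{\mathsf E[M_x(\mathbb T^d)^{-n}]}.\tag{14}$$
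It is the only version that is weakly continuous on such samples; see Appendix C.1. It has the form of a unit-volume Liouville measure with $n$ insertions (David et al., 2016).

**Theorem 4.1.** *Let $d\ge1$, $0<\gamma<\sqrt{2d}$ and $p\ge1$.*

*i) If $\mathrm{KL}(P_0\|\lambda)\le K<\infty$, then $R_n\le Cn$ and $\epsilon_{n,p}\le C\rho_{p,d}(n)$, with $C$ depending only on $d,\gamma,p,K$.*

*ii) If in addition the density of $P_0$ is bounded away from zero, then the Bernstein–von Mises theorem holds over the unit ball of the Hölder space $C^s(\mathbb T^d)$, for every $s>d/2$.*

*iii) Let $P_0$ be any distribution, possibly singular, such that $P_0^2\{|x-y|\le u\}=O(u^\tau)$ as $u\to0$, for some $\tau>0$. Then the posterior (14) satisfies $\epsilon_{n,p}=O(\rho_{p,d}(n/\log n))$.*

The proof is in Appendix C. The logarithmic covariance gives the growth $\sigma_l^2\le C2^{ld}$ required by Corollary 3.1. The main work is to bound the redundancy in the whole subcritical range of $\gamma$, and to prove (13), for which (3) only gives $O(\sqrt n)$.

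## 5 Discussion

Theorem 3.1 bounds the posterior error in terms of two inputs: the differentiability of the prior along exponential tilts, and a coarse lower bound on the marginal likelihood. Neither requires an analysis of the posterior. Continuity of the posterior enters only when (1) fails, as in Theorem 4.1 iii), and then only to select a version.

Some questions remain open. The representation (10) holds for every prior, but our rates require scores. It would be useful to treat priors for which $D_k(g)$ diverges slowly. We do not claim that the rate in Theorem 4.1 iii) is optimal, and we do not know whether the lower bound on the density in part ii) can be removed. Finally, tilting the hazard instead of the distribution may lead to similar results for censored data.

## Appendix A. Auxiliary lemma of Section 2

The following is a variant of the usual multiscale bound (Fournier and Guillin, 2015; Weed and Bach, 2019).

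**Lemma A.1.** *Inequality (5) holds for all probabilities $P,P'$ on $\mathbb X$.*

*Proof.* Give a point $X\sim P$ a label $J_L$, equal to $j$ with probability $\varphi_{L,j}(X)$. Generate $J_{L-1},\dots,J_0$ as a Markov chain that moves from $J_{l+1}=i$ to $J_l=j$ with probability $a^l_{ji}$. Then $J_l$ has law $(P\varphi_{l,j})_j$, and $\varphi_{l,J_l}(X)>0$. Do the same for $P'$.

Match as much mass as possible between points with equal labels at level $L$. Move the unmatched mass one step along the chains, match as much of it as possible at level $L-1$, and continue. By induction, after level $l$ the labels of the two unmatched parts are distributed as the positive and negative parts of the vector $((P-P')\varphi_{l,j})_j$. Each part has mass $\|P-P'\|_l/2$, and nothing is left after level $0$. Points matched at level $l$ are within distance $\delta_l$, which gives (5). $\square$

## Appendix B. Proofs of Section 3

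### B.1 Proof of Corollary 3.1

Choose $L$ with $2^{Ld}\le n<2^{(L+1)d}$. For $l\le L$, the braces in (8) are at most $C2^{ld/2}/\sqrt n$. Hence
$$\epsilon_{n,p}^p\le C2^{-Lp}+Cn^{-1/2}\sum_{l\le L}2^{l(d/2-p)}\le C\rho_{p,d}(n)^p.$$
For later use we record that
$$\mathsf Q_n\|\tilde P-e_n\|_l\le C2^{ld/2}/\sqrt n\quad\text{for all }l\text{ and }n.\tag{15}$$
For $l\le L$ this follows from (12), and for $l>L$ from $\|\tilde P-e_n\|_l\le2$. $\square$

### B.2 Proof of Proposition 3.1

Let $A=[0,1/2]$, let $\nu$ be the uniform distribution on $A^c$, and let $c=144$. Take independently a Brownian motion $W$, uniform points $Y_1,Y_2,\dots$ of $A$, and an integer $J$ with $\mathsf P(J=j)=2^{-j}$ for $j\ge1$. Let $\tilde P$ be the normalization of
$$e^W\Big(e^{-cJ}\frac1J\sum_{i\le J}\delta_{Y_i}+\nu\Big).$$
By the Cameron–Martin theorem, a Lipschitz function $g$ has the score $-\int g'\,dW$.

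Let $P_0$ be uniform on $[0,1]$. On the event $\{J=n,\|W\|_\infty\le1\}$,
$$\tilde P\ge\tfrac12e^{-2-cn}\Big(\frac1n\sum_{i\le n}\delta_{Y_i}+\nu\Big).$$
Keeping only the terms with distinct $Y_i$, the $n$-th moment measure of the measure in parentheses is at least $(n!/n^n)2^nP_0^n$. Thus $\mu_n\ge e^{-cn^2-Cn}P_0^n$, and $R_n\le cn^2+Cn$.

Let $E=\{J\ge n/3,\ \tilde P(A)\ge1/4\}$. Since $\tilde P(A)\le e^{2\|W\|_\infty-cJ}$, on $E$ we have $\|W\|_\infty\ge cn/6-1$. Therefore $\mathsf P(E)\le2\exp\{-(cn/6-1)^2/2\}$. Applying (2) to $Y=\mathbf 1_E\log(1/\mathsf P(E))$ gives
$$\limsup_n\mathsf Q_n(E)\le\limsup_n\frac{R_n+\log2}{\log(1/\mathsf P(E))}\le\frac{72}c=\frac12.$$
On the other hand, $J$ is at least the number of distinct observations in $A$, so $\mathsf Q_n(J\ge n/3)\to1$. Hence $\liminf_n\mathsf Q_n(\tilde P(A)<1/4)\ge1/2$. As $A$ is a continuity set with $P_0(A)=1/2$, the posterior is inconsistent. $\square$

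### B.3 Proof of Proposition 3.2

That a) implies b) follows from (9) and Jensen's inequality. Conversely, for every prior,
$$\mathsf E[D_{k+1}(g)\mid\mathscr F_k]=(k+1)\alpha_kg-ke_kg-\alpha_kg=D_k(g).$$
Under b), this martingale converges almost surely and in $L^2$. Its limit $S$ is $\sigma$-sub-Gaussian by Fatou's lemma. It is invariant under finite permutations of the observations, and hence almost surely a function of $\tilde P$. Since it satisfies (9), it is a score.

The equivalence of b) and c) is the duality argument of Bobkov and Götze (1999). Indeed,
$$\log\mathsf Ee^{tD_n(g)}=\sup_Q\Big\{t\int D_n(g)\,dQ-\mathrm{KL}(Q\|\mu_n)\Big\}.$$
So b) says that $t\int D_n(g)\,dQ\le\mathrm{KL}(Q\|\mu_n)+t^2\sigma^2/2$ for all $t$ and $Q$. Optimizing over $t$, this is c). $\square$

### B.4 Proof of Proposition 3.3

By (11) and (13), $\mathsf Q_n|\sqrt nV_n(g)|\to0$. Given the sample, $\sqrt nU_n(g)$ is a sum of martingale differences bounded by $2\|g\|_\infty/\sqrt n$. Their conditional variances add up to
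$$v_n=n\sum_{k\ge n}\frac{\alpha_k(g^2)-(\alpha_kg)^2}{(k+1)^2}.$$
For continuous $f$ and $k\ge n$, Jensen's inequality gives $\mathsf Q_n|\alpha_kf-P_0f|\le\mathsf Q_n|\tilde Pf-P_0f|$, which tends to zero by consistency. Hence $\mathsf Q_n|v_n-\mathrm{Var}_{P_0}g|\to0$.

Every subsequence thus has a further subsequence along which, for almost every data sequence, the conditional means of $|v_n-\mathrm{Var}_{P_0}g|$ and $\sqrt n|V_n(g)|$ given the sample tend to zero. The terms with $k\ge n^2$ have total variance at most $\|g\|_\infty^2/n$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied under the conditional laws, now proves the first claim.

For the second claim, apply the first to finite linear combinations of the $\varphi_{l,j}$. This gives convergence of the finite-dimensional posterior laws of the array $(\sqrt n(\tilde P-e_n)\varphi_{l,j})_{l,j}$. By (15),
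$$\mathsf Q_n\sum_{l>L}2^{-ls}\sqrt n\,\|\tilde P-e_n\|_l\le C2^{-L(s-d/2)},$$
and the Brownian bridge satisfies the same bound. So convergence holds in the space of arrays with norm $\sum_l2^{-ls}\|\cdot\|_l$. Fixing an expansion for each element of $\mathcal G_s$ defines a bounded linear map from this space to $\ell^\infty(\mathcal G_s)$, and the claim follows. $\square$

## Appendix C. Proof of Theorem 4.1

### C.1 Preliminaries

We use the following standard facts on subcritical chaos with a log-correlated covariance $\Gamma$ (Kahane, 1985; Shamov, 2016; Berestycki and Powell, 2024, Chapter 3).

- **(G1)** $M$ is non-atomic, and $\mathsf EM=\lambda$. It is the limit in probability of the normalized exponentials of the truncated Fourier series of the field. Shifting the field by a continuous Cameron–Martin function $\eta$ multiplies $M$ by $e^{\gamma\eta}$.
- **(G2)** The mass of any ball has all negative moments.
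- **(G3)** $M_x$ is almost surely finite when the coordinates of $x$ are distinct. For measurable $F\ge0$,
$$\mathsf E\int F(M,x)\,M^n(dx)=\int e^{\gamma^2\sum_{i<j}\Gamma(x_i-x_j)}\,\mathsf EF(M_x,x)\,dx.$$
- **(G4)** The expectation $\mathsf E[M(B)^{-1}]$ does not decrease when the covariance increases pointwise (Kahane's convexity inequality).

Formula (14) follows from (G3), which also shows that $\mu_n$ has a positive density. To see that (14) is continuous, let $x'\to x$. Outside small balls around the $x_i$, the densities $dM_{x'}/dM$ converge uniformly. Inside these balls, the mass of $M_{x'}$ is small in probability uniformly in $x'$, by stationarity and (G3) with $n=1$. So $M_{x'}\to M_x$ in total variation, in probability. Since $\Gamma$ is bounded below, $M_{x'}(\mathbb T^d)^{-n}$ is at most a fixed multiple of $M(\mathbb T^d)^{-n}$. By (G2), dominated convergence applies.

*Decomposition of the field.* Fix a smooth radial function $q\ge0$ on $\mathbb R^d$, supported in the unit ball, with $q(0)=1$ and $\hat q\ge0$. For $r\le1/4$, put
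$$\Gamma_r(x)=\int_0^rq(x/u)\,\frac{du}u.$$
This kernel is nonnegative and vanishes for $|x|\ge r$. Its Fourier coefficient at $z\ne0$ is
$$\int_0^ru^{d-1}\hat q(uz)\,du=c_d|z|^{-d}\{1-\chi(r|z|)\},\qquad\chi(v)=c_d^{-1}\int_v^\infty u^{d-1}\hat q(u)\,du.$$
The function $\chi$ takes values in $[0,1]$ and decays faster than any power.

Up to an additive constant, which does not affect $\tilde P$, we may therefore write $\phi=\psi_r+\phi_r$ with independent summands. Here $\phi_r$ has covariance $\Gamma_r$, while $\psi_r$ is smooth, with Fourier variances $c_d|z|^{-d}\chi(r|z|)$ for $z\ne0$. In particular,
$$\mathsf E|\nabla^j\psi_r(x)|^2\le C_jr^{-2j},\qquad j\ge1.\tag{16}$$
Let $M_r$ be the chaos of $\phi_r$. Then $\tilde P$ is the normalization of $e^{\gamma\psi_r}M_r$. The restrictions of $M_r$ to sets at mutual distance at least $r$ are independent. On the unit ball and on the unit cube, the law of $r^{-d}M_r(r\,\cdot)$ does not depend on $r$.

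For continuous $g$, let $m_n^g$ be the marginal density of a sample from $T_g\tilde P$, and let $m_n=m_n^0$. Put $f=g+\gamma\psi_r$ and $M_{r,x}=\exp\{\gamma^2\sum_i\Gamma_r(\cdot-x_i)\}M_r$. Applying (G3) to $M_r$ gives, for almost every $x$,
$$m_n^g(x)=e^{\gamma^2\sum_{i<j}\Gamma_r(x_i-x_j)}\;\mathsf E\Big[e^{\sum_if(x_i)}\Big(\int e^fdM_{r,x}\Big)^{-n}\Big].\tag{17}$$

*Scores.* For $g\in C^d(\mathbb T^d)$, tilting by $g$ amounts to shifting $\phi$ by $(g-\lambda g)/\gamma$. By the Cameron–Martin theorem, the shifted law has density $\exp(-S_g-\sigma_g^2/2)$, where
$$S_g=-\frac1{\gamma c_d}\sum_{z\ne0}|z|^d\hat\phi(z)\overline{\hat g(z)},\qquad\sigma_g^2=\frac1{\gamma^2c_d}\sum_z|z|^d|\hat g(z)|^2.\tag{18}$$
So $S_g$ is a Gaussian score, of variance $\sigma_g^2\le C\|g\|_2\|\nabla^dg\|_2$.

We use the multiresolution of periodic tensor-product B-splines of order $d+2$ on the dyadic grids, for which $N_l=2^{ld}$. If $g=\sum_j\pm\varphi_{l,j}$, then $\|g\|_\infty\le1$ and $\|\nabla^dg\|_\infty\le C2^{ld}$. Hence
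$$\sigma_l^2\le C2^{ld}.\tag{19}$$

### C.2 The redundancy, and proof of i)

**Lemma C.1.** *Let $h=n^{-1/d}/4$ and $r_i=\min\{h,\frac12\min_{j\ne i}|x_i-x_j|\}$. Then, for almost every $x$,*
$$m_n(x)\ge e^{-Cn}\prod_{i\le n}(r_i/h)^{\gamma^2/2}.$$

*Proof.* We first flatten $\psi_h$. Choose an integer $J$ with $2^{-J}\le h<2^{1-J}$. Link each of the $2^{jd}$ points of the dyadic grid of level $j\ge1$ to a nearest point of level $j-1$. By (16), the increment of $\psi_h$ along such a link has standard deviation at most $C2^{J-j}$.

If, for every $j$, all increments of level $j$ are at most $2^{-|j-J|/2}$ in modulus, then the oscillation of $\psi_h$ is at most $C$. By Šidák's inequality, minus the logarithm of the probability of this event is at most
$$C\sum_{j\le J}2^{jd}(1+J-j)+C\sum_{j>J}2^{jd}\exp(-2^{j-J}/C)\le Cn.$$
Writing $\Sigma=\sum_{i<j}\Gamma_h(x_i-x_j)$, we deduce from (17) that
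$$m_n(x)\ge e^{-Cn}e^{\gamma^2\Sigma}\,\mathsf E[M_{h,x}(\mathbb T^d)^{-n}].\tag{20}$$

Next, we screen each observation at its own scale $r_i$, as in Onsager's electrostatic inequality (see Junnila et al., 2019). Put
$$\eta=\gamma\sum_i(\Gamma_h-\Gamma_{r_i})(\cdot-x_i)=\gamma\int_0^h\sum_{i:\,r_i<u}q\Big(\frac{\cdot-x_i}u\Big)\frac{du}u.$$
Each kernel $q((x-y)/u)$ is positive semidefinite. By the Cauchy–Schwarz inequality, the Cameron–Martin norm of $\eta$ relative to $\phi_h$ satisfies
$$\|\eta\|^2\le\gamma^2\int_0^h\sum_{i,j:\,r_i,r_j<u}q\Big(\frac{x_i-x_j}u\Big)\frac{du}u\le\gamma^2\sum_i\log\frac h{r_i}+2\gamma^2\Sigma.\tag{21}$$

Define the following functions of $\phi_h$:
$$Z=\int e^{\gamma^2\sum_i\Gamma_{r_i}(\cdot-x_i)}dM_h,\qquad Y_0=M_h(\mathbb T^d),\qquad Y_i=h^{-d}\int_{B(x_i,h)}e^{\gamma^2\Gamma_h(\cdot-x_i)}dM_h.$$
By (G1), $M_{h,x}(\mathbb T^d)=Z(\phi_h+\eta)$. The balls $B(x_i,r_i)$ are disjoint, so $Z\le Y_0+h^d\sum_{i\ge1}Y_i$.

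We have $\mathsf EY_0=1$. By (G3) and scaling, the $Y_i$ with $i\ge1$ are finite and have a law that does not depend on $i,x,n$. So there is a constant $A$ such that, for each $i\ge0$,
$$\mathsf P\big(Y_i(\phi_h)<A,\ Y_i(-\phi_h)<A\big)>1/2.$$
Truncating the Fourier series and the singular weight, each $Y_i$ is a limit in probability of convex functions of finitely many Gaussian variables. For these approximations, the events $\{Y_i(\phi_h)\le A,\ Y_i(-\phi_h)\le A\}$ are convex and symmetric. By the Gaussian correlation inequality (Royen, 2014), the probability of an intersection of such events is at least the product of their probabilities. Passing to the limit, the symmetric set
$$E=\{\phi_h:\ Y_i(\phi_h)\le A\text{ and }Y_i(-\phi_h)\le A\text{ for }0\le i\le n\}$$
has probability at least $2^{-n-1}$. On $E$ we have $Z\le2A$.

By symmetry and the Cameron–Martin theorem, $\mathsf P(\phi_h+\eta\in E)\ge e^{-\|\eta\|^2/2}\mathsf P(\phi_h\in E)$. Thus
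$$\mathsf E[M_{h,x}(\mathbb T^d)^{-n}]\ge(2A)^{-n}2^{-n-1}e^{-\|\eta\|^2/2}.$$
Insert this and (21) in (20). The terms in $\Sigma$ cancel, and the lemma follows. $\square$

Let $f_0$ be the density of $P_0$, and let $f_0^*$ be its Hardy–Littlewood maximal function. Under $P_0^n$ and given $x_1$, the probability that $r_1<uh$, for $u\le1$, is at most
$$nP_0(B(x_1,2uh))\le Cu^df_0^*(x_1).$$
Integrating this bound, and then using the entropy inequality for $P_0$ and $\lambda$,
$$\int\log\frac h{r_1}\,dP_0^n\le C+P_0\log(1+f_0^*)\le C+2K+2\log\int\sqrt{1+f_0^*}\,d\lambda.$$
The last integral is bounded by a constant, by the weak $(1,1)$ maximal inequality. Lemma C.1 now gives
$$R_n\le nK-\int\log m_n\,dP_0^n\le C(1+K)n.$$
Together with (19) and Corollary 3.1, this proves i). $\square$

### C.3 Proof of ii)

We may assume $s\le d$. By spline approximation and the stability of the B-spline basis (Schumaker, 2007, Chapter 12), the unit ball of $C^s$ is contained in a multiple of $\mathcal G_s$. By Proposition 3.3, it remains to prove (13) for $g\in C^d$.

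Applying (2) to $S_g^2/(4\sigma_g^2)$ gives $\mathsf Q_nS_g^2\le C\sigma_g^2n$. This makes $S_g/\sqrt n$ uniformly integrable, and allows us to approximate $g$ by trigonometric polynomials. So it suffices to show that, for each fixed $z\ne0$,
$$\hat\phi(z)/\sqrt n\to0\quad\text{in }\mathsf Q_n\text{-probability}.\tag{22}$$

Let $1/r=\lceil4n^{2/(3d)}\rceil$, and divide the torus into $N=r^{-d}$ cubes $I$ of side $r$. Then $N$ is of order $n^{2/3}$. The coefficient $\hat\phi_r(z)$ has variance at most $Cr^d$, so $\mathsf Q_n|\hat\phi_r(z)|=o(\sqrt n)$ by (3).

To treat $\hat\psi_r(z)$, let $Z=\int e^{\gamma\psi_r}dM_r$. Since $Z\tilde P(I)=\int_Ie^{\gamma\psi_r}dM_r$,
$$\gamma|\hat\psi_r(z)|\le\int|\gamma\psi_r-\log Z|\,d\lambda\le\frac1N\sum_I\Big\{|\log N\tilde P(I)|+|\log NM_r(I)|+\gamma\operatorname{osc}_I\psi_r\Big\}.\tag{23}$$
We bound the three averages in turn.

*First average.* Let $\mathcal D=\sum_Ie_n(I)\log\{e_n(I)/\tilde P(I)\}$. Given $\tilde P$, each vector of cell frequencies has probability at most the corresponding value of $e^{-n\mathcal D}$. There are at most $2^{n+N}$ such vectors. Thus $\mathsf Ee^{n\mathcal D}\le2^{n+N}$, and (2) gives $\mathsf Q_n\mathcal D\le C$.

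Let $a>0$ be such that $f_0\ge2a$. By Chernoff's bound, with $\mathsf Q_n$-probability tending to one, $e_n(I)\ge a/N$ for all $I$. On that event,
$$\frac aN\sum_I\log_+\frac a{N\tilde P(I)}\le\sum_Ie_n(I)\log_+\frac{e_n(I)}{\tilde P(I)}\le\mathcal D+1.$$
Also, $N^{-1}\sum_I\log_+N\tilde P(I)\le1$. So the first average is bounded in $\mathsf Q_n$-probability.

*Second average.* By (G1), (G2) and scaling, $\mathsf E\exp|\log NM_r(I)|\le C$. The cubes can be divided into $3^d$ classes of pairwise non-adjacent cubes, and within each class their masses are independent. Hölder's inequality gives
$$\mathsf E\exp\Big(3^{-d}\sum_I|\log NM_r(I)|\Big)\le C^N.$$
By (2), the second average has $\mathsf Q_n$-mean at most $C(1+n/N)=O(n^{1/3})$.

*Third average.* By the Poincaré and Sobolev inequalities on each cube,
$$\frac1N\sum_I(\operatorname{osc}_I\psi_r)^2\le C\sum_{j=1}^dr^{2j}\int|\nabla^j\psi_r|^2d\lambda=\sum_{y\ne0}\omega_y\zeta_y^2.$$
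Here the $\zeta_y$, $y\in\mathbb Z^d\setminus\{0\}$, are independent standard Gaussian variables under $\mathsf P$, and
$$0\le\omega_y\le C\{(r|y|)^2+(r|y|)^{2d}\}\,|y|^{-d}\chi(r|y|).$$
Thus $\sum_y\omega_y\le C$ and $\omega:=\max_y\omega_y\le Cr$. Applying (2) to $\sum_y\omega_y\zeta_y^2/(4\omega)$ gives $\mathsf Q_n\sum_y\omega_y\zeta_y^2\le C(1+rn)$. So the third average has $\mathsf Q_n$-mean at most $C\sqrt{1+rn}=o(\sqrt n)$.

These three bounds and (23) prove (22). $\square$

### C.4 Proof of iii)

Here (1) may fail, so we bound the right-hand side of (12) at each sample. Let $n\ge2$, and put
$$\Delta(x)=\min\Big\{1,\min_{i\ne j}|x_i-x_j|\Big\},\qquad\ell(x)=\log\frac{en}{\Delta(x)}.$$

**Lemma C.2.** *If $r\le1/4$ and $\|\nabla g\|_\infty\le1/r$, then $m_n^g(x)\le(Cn/r)^{Cn}$ for almost every $x$ with $\Delta(x)\ge4r$.*

*Proof.* In (17) the first factor equals one, and $M_{r,x}\ge M_r$. Let $B_i=B(x_i,r/n)$. Bounding the $i$-th of the $n$ integrals below by the integral over $B_i$, and using independence,
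$$m_n^g(x)\le\mathsf E\exp\Big(\sum_i\operatorname{osc}_{B_i}f\Big)\prod_i\mathsf E[M_r(B_i)^{-1}].$$
We have $\sum_i\operatorname{osc}_{B_i}g\le2$. By convexity and stationarity,
$$\mathsf E\exp\Big(\gamma\sum_i\operatorname{osc}_{B_i}\psi_r\Big)\le\mathsf E\exp\Big(2\gamma r\sup_{B(0,r)}|\nabla\psi_r|\Big)\le C.$$
The last step holds because the exponent is a Gaussian seminorm whose second moment is bounded, by (16) and Sobolev's inequality.

Finally, $\Gamma_r\le\Gamma_{r/n}+\log n$. By (G4), (G2) and scaling,
$$\mathsf E[M_r(B_i)^{-1}]\le n^{\gamma^2}\mathsf E[M_{r/n}(B_i)^{-1}]\le Cn^{\gamma^2}(n/r)^d.\qquad\square$$

We claim that, for every sample $x$ with distinct coordinates and every $l$,
$$\int\|P-e_n\|_l\,\pi_n(dP\mid x)\le C\sqrt{N_l\,\ell(x)/n}.\tag{24}$$
Both sides are continuous in $x$, so it is enough to prove this almost everywhere. The left-hand side is at most $2$. We may therefore assume $N_l\le n$, fix an integer $k\le n$, and consider the samples with $k-1<\ell(x)\le k$.

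Put $t=\sqrt{nk/N_l}\le n$ and $g=t\sum_j\pm\varphi_{l,j}$, so that $\|\nabla g\|_\infty\le Cn^2$. Lemma C.2, with $r=e^{-k}/(Cn^2)$, gives $m_n^g(x)\le e^{Cnk}$. Lemma C.1 gives $m_n(x)\ge e^{-Cnk}$. By (18) and (19),
$$\mathsf E[e^{-S_g}\mid X^{(n)}=x]=e^{\sigma_g^2/2}\,\frac{m_n^g(x)}{m_n(x)}\le e^{Cnk}.$$
Summing over the signs and using Jensen's inequality,
$$\mathsf E\Big[\sum_j|S_{l,j}|\Bigm|X^{(n)}=x\Big]\le\frac{N_l+Cnk}t\le C\sqrt{N_lnk}.$$
Now (24) follows from (12).

Under the assumption of iii), $P_0^n(\Delta\le u)\le Cn^2u^\tau$, so $\int\ell\,dP_0^n\le C\log n$. Integrating (24) and adding the error of $e_n$, the expected posterior mean of $\|P-P_0\|_l$ is at most $C\sqrt{N_l\log n/n}$. Inequality (5), with $2^{Ld}$ of order $n/\log n$, completes the proof. $\square$
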